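# When Is Greed Good? A Dichotomy for Dependency Parsing with Nonnegative Subtree Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized hill-climbing is an effective decoder for high-order non-projective parsing, but it has lacked a high-order guarantee. We determine which features admit one. We consider scores that sum nonnegative weights over fixed connected templates, with consecutive or arbitrary siblings, and identify a shape that we call a *broom*. We prove that: a) if all templates are brooms, hill-climbing with a nested greedy move reaches a constant fraction of the optimum in expected score, and decodes all sufficiently stable instances exactly with high probability, in polynomial time; b) for every other template, any constant-factor approximation is NP-hard, and no constant stability factor permits polynomial-time decoding unless NP has randomized quasi-polynomial algorithms; c) our factors are $(2k)^{O(k)}$ at order $k$, and the approximation factor must be exponential in $k$ unless NP = RP.

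## 1 Introduction

Non-projective decoding becomes NP-hard once the score couples pairs of arcs (McDonald and Pereira, 2006; McDonald and Satta, 2007). Zhang et al. (2014) nevertheless found that changing one head at a time, from random starting trees, competes with far more elaborate decoders. They analyzed the first-order case by counting local optima and left the high-order case as a hypothesis supported by experiments. Their work raises two questions. For which features does greedy inference provably work? And are there features for which a more powerful optimizer succeeds where greedy inference fails?

We answer both questions for nonnegative scores built from fixed subtree templates, under two criteria. The first is to recover a fraction of the optimal score that does not shrink with sentence length. The second is to decode exactly whenever the best tree is *stable*, meaning that it stays optimal when each weight is rescaled within some constant factor.

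The two criteria give the same boundary. Group the siblings that a template requires to be consecutive into blocks. The template is a broom if its blocks form a chain, possibly ending in a fan of single leaves. For brooms of any fixed order, one randomized hill-climbing algorithm meets both criteria. For any other template, no polynomial-time algorithm meets either, unless NP has randomized quasi-polynomial algorithms. In this sense, greedy inference succeeds whenever efficient inference does.

Table 1 shows where the boundary falls. The usual sibling and grandparent features, including those of Koo and Collins (2010) and Ma and Zhao (2012), are brooms. Small changes to them are not.

| Template | Order | Broom? |
|---|---|---|
| arc, grandparent, longer ancestor chains | any | yes |
| consecutive siblings, tri-siblings | 2, 3 | yes |
| arbitrary siblings | any | yes |
| grand-sibling, grand-tri-sibling | 3, 4 | yes |
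| two consecutive siblings, one or both with a child | 3, 4 | yes |
| two arbitrary siblings, one with a child | 3 | no |
| two consecutive siblings and an arbitrary third | 3 | no |

Table 1: Examples of the classification.

Our algorithm uses larger moves than that of Zhang et al. (2014), and we show that their single-head moves do not suffice. Our constants are large, so the results classify features and do not predict accuracy on a treebank.

## 2 Related Work

**High-Order Decoding** Dual decomposition (Koo et al., 2010; Martins et al., 2013) certifies optimality on individual sentences. Hill-climbing (McDonald and Pereira, 2006; Zhang et al., 2014) guarantees a local optimum. We know of no earlier classification of subtree templates by constant-factor approximability or by tractability under stability.

**Greedy Approximation** The closest positive result concerns auctions with nonnegative hypergraph valuations (Abraham et al., 2012). These correspond to arbitrary-sibling scores without the tree constraint. Our move combines several known devices:

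- color-coding (Alon et al., 1995);
- recursive greedy selection (Charikar et al., 1999) and peeling (Charikar, 2000);
- accepting an object when it outweighs its conflicts by a fixed factor (Feigenbaum et al., 2005);
- ordering intervals so that each has few later conflicts (Bar-Noy et al., 2001; Akcoglu et al., 2002).

Our reduction is in the spirit of hardness proofs for welfare maximization (Khot et al., 2008).

**Stable Instances** Stability was introduced by Bilu and Linial (2012) and applied to Potts models by Lang et al. (2018). Chatziafratis et al. (2017) showed that greedy selection solves stable instances when adding an element displaces only a bounded number of others. Parsing lacks this property, since one arc may support arbitrarily many features. Our improvement scheme follows the certified algorithms of Makarychev and Makarychev (2020).

On the negative side, Angelidakis et al. (2019) derive hardness of stable independent set from planted clique. Friggstad et al. (2019) and Paradise (2020) use probabilistically checkable proofs to obtain hardness at stability factors slightly above one. We need hardness at every constant factor.

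## 3 Method

### 3.1 Preliminaries

A sentence has words $1,\dots,n$ and a root word $0$. A dependency tree $y$ gives each word $m\ge1$ a head $y(m)$ without forming a cycle. The root may have several modifiers.

**Templates and Parts** A *template* of order $k\ge 1$ is a rooted tree with $k$ arcs in which the children of each vertex are partitioned into ordered *blocks*. The root forms its own block. A block *hangs from* the block containing the parent of its vertices.

A *part* maps the vertices of a template injectively to words, in increasing order along each block. The image of the root is the *top* of the part. The other images are its *modifiers*, and they must be nonzero.

Each non-root block thus becomes a *run*, consisting of a head $h$ and modifiers $m_1<\dots<m_b$. Its *span* is the interval $[m_1,m_b]$. The run *holds* in $y$ if $m_1,\dots,m_b$ are exactly the words in the span whose head is $h$. A part is *active* if all its runs hold. Siblings in one block must therefore be consecutive, while siblings in different blocks are unconstrained.

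**Scores** Fix a finite set $\mathcal F$ of templates. An instance gives each part a nonnegative integer weight, written in binary. The score $S(y)$ is the total weight of the parts active in $y$, and $S^*$ is its maximum. We write $w(A)$ for the weight of a set $A$ of parts, and $w(y\setminus y')$ for the weight of the parts active in $y$ but not in $y'$.

Some sign restriction is necessary. Otherwise, subtracting a constant from every arc reduces exact decoding to deciding whether $S^*>0$.

For $\gamma\ge1$, an instance is *$\gamma$-stable* if some tree $y^*$ satisfies
$$w(y^*\setminus y)\ge\gamma\, w(y\setminus y^*)\quad\text{for all trees } y.$$
Equivalently, $y^*$ is optimal whenever each weight is multiplied by a factor in $[1,\gamma]$.

**Brooms** A template is a *broom* if, whenever two distinct blocks hang from the same block, each consists of a single leaf. The non-root blocks of a broom form a chain, the *handle*, followed by single leaves hanging from its end, the *bristles*. We take the handle to be as long as possible. Either piece may be empty.

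### 3.2 Algorithm

**Why Single Heads Are Not Enough** Divide the words into $n/3$ triples $(a_i,b_i,c_i)$. Give weight 1 to each arc leaving the root and weight $n$ to each chain $a_i\to b_i\to c_i$. This instance is $(n/2)$-stable, and $S^*\ge n^2/3$.

If the initial tree has neither arc of a chain, greedy single-head updates never create one, because attaching to the root scores higher. A uniform tree contains any $t$ given chain arcs with probability at most $(2/(n+1))^t$, by Cayley's formula for forests. So it contains at least $t$ chain arcs with probability at most $(4/3)^t/t!$. With high probability, polynomially many uniform restarts therefore reach a score of only $O(n\log n)$.

Our move instead tries an attachment, greedily builds below it, and undoes the work if it does not pay. Assume that $\mathcal F$ consists of brooms of order at most $k$. Let $y$ be the current tree, and put $\lambda=6k$.

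**Loads** A *gap* of $h$ is a maximal interval of $\{1,\dots,n\}$ containing neither $h$ nor any modifier of $h$ in $y$. Gaps of different heads are regarded as distinct.

The *load* of a word $m$ is the weight of the active parts that use the arc $y(m)\to m$. The root word has load zero. The load of a gap of $h$ is the weight of the active parts having a run with head $h$ whose span contains that gap. A run that holds in $y$ and has $b$ modifiers covers at most $b$ gaps of its head and meets no others. Hence each part contributes to at most $k$ word loads and $k$ gap loads.

Now consider a proposed run with head $h$.

- It *displaces* its modifiers whose current head is not $h$, and the other words of its span whose current head is $h$.
- It *enters* each gap of $h$ that contains one of its modifiers.
- It is *inner* if its span lies within one gap of $h$.

**The Search Tree** Fix a template $\tau$. Color each word, including 0, independently and uniformly with a vertex of $\tau$. A part is *well colored* if each vertex is mapped to a word of that color.

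A move is specified by a word $g$ and a *cut word* $z$ on the path in $y$ from $g$ up to 0. Its *candidates* are the well-colored parts that have top $g$, are inactive in $y$, and have no modifier on the path from $g$ up to $z$, endpoints included.

The *address* of a candidate lists its handle runs from the top down, with each inner run preceded by its gap. Prefixes of addresses are the *nodes* of a search tree, and each nonempty prefix represents its last entry. Complete addresses are *terminal*. Below a terminal node we add further nodes called *tips*. There is one for each bristle run used by the candidates with that address, and one for each gap such a run enters.

A candidate *contains* the prefixes of its address and its own tips, at most $2k+1$ nodes in all. The children of a nonterminal node are ordered with gaps first, and then runs by increasing last position.

**Fees and Prices** Each node has a *fee*:

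- for the root of the search tree, the load of $z$;
- for a gap, its load;
- for a run, the loads of the words it displaces and, unless it is inner, of the gaps it enters.

Inner runs thus share a single payment for their gap.

Two distinct run nodes *conflict* if they share a modifier, or if the same runs precede them and their spans overlap. A candidate conflicts with a node if one of its own nodes does. The algorithm maintains a set $A$ of accepted candidates. The *price* of a node is its fee plus the weight of the parts in $A$ that conflict with it.

```
Grow(ν)
1  A0 = A;  p = price(ν)
2  if ν is terminal:
3      price each tip of ν;  R = candidates containing ν
4      while R has a part containing a tip t such that
             w(parts of R containing t) < λ·price(t):
5          delete the parts containing t from R
6      A = A ∪ R
7  else: for each child μ of ν, in order: Grow(μ)
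8  if w(A \ A0) < λ·p:  A = A0

Step(y)
1  for each template τ in F:
2      color the words at random
3      for each word g and cut word z:
4          A = ∅;  Grow(root of the search tree)
5          if A is nonempty, install A in a copy of y
6  return the highest scoring tree among y and the copies
```

Figure 1: One step of nested hill-climbing. Steps are repeated from any initial tree.

**Installing a Move** A node is *used* if some part in the final set $A$ contains it. A part of $A$ *survives* if it was not counted in the price of any used node. We delete the arcs into $z$ (if $z\neq0$) and into all words displaced by runs of survivors. We then insert the arcs of those runs. Finally, while some nonzero word has no head, we attach it to a childless word in the component of 0.

A step takes time $n^{O(k)}$ times a polynomial in the bit length of the weights.

## 4 Analysis

### 4.1 Parsing with Brooms

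**Theorem 1** *Let $\mathcal F$ be a set of brooms of order at most $k$. There is a constant $\gamma=(2k)^{O(k)}$ such that, for all nonnegative integer weights and every initial tree:*

*(a) after $n$ steps, the expected score is at least $S^*/\gamma$;*

*(b) if the instance is $\gamma$-stable, the tree after $T$ steps is optimal with probability at least $1-S^*e^{-T/(\gamma n)}$.*

The number of steps needed in (b) is polynomial in the input length. The proof has three stages. We show that accepted weight yields a real gain, that Grow competes with any tree up to that tree's fees, and that those fees are small.

**Accepted Weight Is Gained**

**Lemma 1** *Installing $A$ produces a tree of score at least $S(y)+w(A)/2$.*

*Proof.* Conflicting nodes cannot lie on one root path of the search tree, since runs on such a path have different colors and different predecessors. They also cannot be tips of the same terminal node. So if two used nodes conflict, one of them was priced after all parts of the final $A$ containing the other had been accepted. None of those parts survives. Hence no two nodes of survivors conflict.

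In particular, the installed runs have disjoint sets of modifiers. Two installed runs with the same head $h$ have the same preceding runs. Indeed, either $h=g$ and no runs precede them, or the run nodes just above them share the modifier $h$ and so coincide. Their spans are therefore disjoint. It follows that all installed runs hold after the insertion.

No cycle is created. A cycle would contain an inserted arc, and following heads from that arc leads to $g$. From $g$ we follow old arcs until we reach a word with no head. This happens at $z$ at the latest, because candidates have no modifier on that path. The final attachments add modifiers only to childless words, so they destroy no run.

A part active in $y$ is lost only if one of its arcs is deleted or a gap within one of its spans is entered. In either case it is counted in the fee of a used node. Each nonsurviving part of $A$ is counted in the price of a used node. The score thus increases by at least $w(A)$ minus the sum of the prices of the used nodes.

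By lines 4 and 8, the parts of $A$ containing a used node weigh at least $\lambda$ times its price. The sum of these prices is therefore at most $(2k+1)w(A)/\lambda\le w(A)/2$. ∎

**Competing with Another Tree** Fix any tree $y'$. Consider the runs of the well-colored parts active in $y'$. Two such runs that share a modifier are equal, because the color of that word determines its block and position, and $y'$ determines the rest. Repeating this argument upward shows that the preceding runs and the top also agree.

If two such runs have the same head and overlapping spans, then one span contains an endpoint of the other, so the runs share a modifier. In summary:

(∗) Each word is a modifier in at most one run node of these parts, even across different tops. Distinct runs with a common head have disjoint spans.

**Lemma 2** *For any move, let $O$ be the set of its candidates that are active in $y'$, and let $N$ be the set of their nodes. Then*
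$$w(O)\le(5k)^{4k}\big(w(A)+\lambda\,\mathrm{fee}(N)\big).$$

*Proof.* We first show that any candidate conflicts with at most $4k$ nodes of $N$ that follow its terminal node in depth-first order. By (∗), shared modifiers account for at most $k$.

For the remaining conflicts, consider a handle run $\rho$ of the candidate and a later overlapping run with the same predecessors. By the ordering of children, the later span contains the last position of $\rho$, except possibly when $\rho$ is inner and the later run is not. In that case it contains an end position of the gap of $\rho$. Disjoint spans allow at most three such runs in $N$ for each $\rho$. The total is at most $k+3k$.

Now consider a call Grow($\nu$), where $\nu$ is at most $j$ levels above each of its terminal descendants. Let $O_\nu$ be the parts of $O$ containing $\nu$, and let $N_\nu$ be the nodes of $N$ at or below $\nu$. Let $p(\cdot)$ denote total price with respect to the set $A$ on entry. Let $W'$ and $W$ be the weights added by the call before and after line 8. We claim that
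$$w(O_\nu)\le(25k^2)^j\big(W+\lambda\,p(N_\nu)\big).\tag{1}$$
We may assume that $O_\nu$ is nonempty, so that $\nu\in N_\nu$. Since $W'\le W+\lambda p(\nu)$, it suffices to prove
$$w(O_\nu)\le(25k^2)^j\big(W'+\lambda\,p(N_\nu\setminus\{\nu\})\big).\tag{2}$$

If $\nu$ is terminal, each part of $O_\nu$ either remains in $R$ or is deleted because of one of its tips. A tip causes at most one deletion, of weight below $\lambda$ times its price. This proves (2).

Otherwise, sum (1) over the children of $\nu$. Prices on entry to a child exceed $p$ only because of parts accepted under earlier children. These parts weigh at most $W'$, and each is counted at most $4k$ times in the entire sum. Hence
$$w(O_\nu)\le(25k^2)^{j-1}\big((1+4k\lambda)W'+\lambda\,p(N_\nu\setminus\{\nu\})\big).$$
As $1+4k\lambda\le25k^2$, this gives (2).

At the root we can take $j=2k$, and prices on entry equal fees. ∎

**Paying Only for Disagreement** Let $O_g$ be the set of all well-colored parts with top $g$ that are active in $y'$ but not in $y$.

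**Lemma 3** *There are cut words $z_g$ such that all parts of $O_g$ are candidates for the move $(g,z_g)$, and their node sets $N_g$ satisfy*
$$\sum_g\mathrm{fee}(N_g)\le6k\,w(y\setminus y').$$

*Proof.* Let $V_g$ be the set of modifiers in $O_g$. These sets are disjoint by (∗). If no ancestor of $g$ in $y$ lies in $V_g$, put $z_g=0$.

For each remaining $g$, let $a_g$ be the nearest such ancestor. Let $P_g$ be the path from $a_g$ down to $g$ in $y$. Let $P'_g$ be the path from $g$ down to $a_g$ in $y'$, all of whose arcs point into $V_g$. Together they form a closed directed walk, with arc incidence vector $c_g$.

The restrictions of the vectors $c_g$ to the arcs of $y$ absent from $y'$ are linearly independent. To see this, suppose that $\sum_g t_gc_g$ vanishes on those arcs. It is then a circulation supported on the tree $y'$, so it is zero. Since $y$ is acyclic, $P'_g$ has an arc outside $y$. That arc points into $V_g$ and so belongs to none of the other walks. Thus $t_g=0$.

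The restricted vectors therefore have a nonzero maximal minor. A nonzero term in its determinant expansion selects distinct arcs absent from $y'$, one from each $P_g$. Let $z_g$ be the modifier of the arc selected from $P_g$. The path from $g$ up to $z_g$ avoids $V_g$, as required.

It remains to count fees, using (∗). The load of a word $m\neq0$ is charged only if $y(m)\ne y'(m)$. It is charged at most three times: as a cut word, as a modifier, and as another word in a span with head $y(m)$.

The load of a gap of $h$ is charged only if $h$ has a modifier there in $y'$. It too is charged at most three times: once by a gap node, and once by a non-inner run through each end of the gap.

Every part counted in these loads is active in $y$ and inactive in $y'$. Each part contributes to at most $2k$ loads. ∎

**Proof of Theorem 1** Let $\Delta\ge0$ be the gain of one step from $y$. By Lemma 1, every move has $w(A)\le2\Delta$. Summing Lemma 2 over the $n+1$ moves of Lemma 3 gives
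$$\sum_g w(O_g)\le(5k)^{4k}\big(2(n+1)\Delta+36k^2\,w(y\setminus y')\big).$$
Each part is well colored with probability at least $(k+1)^{-(k+1)}$. Taking expectations and summing over templates, we obtain for every $y'$
$$w(y'\setminus y)\le C\big(n\,\mathbb E\Delta+w(y\setminus y')\big),\tag{3}$$
where $C=36k^2(5k)^{4k}(k+1)^{k+1}|\mathcal F|$. There are $2^{O(k)}$ templates of order at most $k$ up to isomorphism, so $\gamma=2C$ is $(2k)^{O(k)}$.

For (a), take $y'$ optimal and add the weight of the common parts to both sides of (3). This gives $\mathbb E\Delta\ge(S^*/C-S(y))/n$. After $n$ steps the expected score is at least $(1-1/e)S^*/C\ge S^*/\gamma$.

For (b), take $y'=y^*$. Stability gives $C\,w(y\setminus y^*)\le w(y^*\setminus y)/2$, so
$$\mathbb E\Delta\ge\frac{w(y^*\setminus y)}{\gamma n}\ge\frac{S^*-S(y)}{\gamma n}.$$
The expected deficit after $T$ steps is thus at most $S^*e^{-T/(\gamma n)}$. A suboptimal tree has deficit at least 1, and Markov's inequality completes the proof. ∎

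### 4.2 Beyond Brooms

Suppose that a template is not a broom. Then one of its branches can choose among mutually exclusive alternatives, while a second branch competes for words with the rest of the sentence. This combination defeats all efficient decoders, under standard assumptions. The proofs for this section are in the Appendix.

**Theorem 2** *Let $\tau$ be a template that is not a broom, and fix any $\gamma\ge1$. For nonnegative weights on $\tau$ alone:*

*(a) finding a tree of score at least $S^*/\gamma$ is NP-hard;*

*(b) no randomized polynomial-time algorithm finds an optimal tree with probability at least $1/2$ on every $\gamma$-stable instance, unless $\mathrm{NP}\subseteq\mathrm{RTIME}(2^{\mathrm{polylog}\,n})$.*

A decoder with expected score at least $S^*/\gamma$ reaches $S^*/(2\gamma)$ with probability at least $1/(2\gamma)$. Theorems 1 and 2 therefore give the classification.

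**Corollary** *Assume $\mathrm{NP}\not\subseteq\mathrm{RTIME}(2^{\mathrm{polylog}\,n})$. For a fixed finite set of templates with nonnegative weights, the following are equivalent:*

1. *Every template is a broom.*
2. *Some randomized polynomial-time decoder attains a constant fraction of $S^*$ in expectation.*
3. *For some constant $\gamma$, some randomized polynomial-time decoder solves every $\gamma$-stable instance with probability at least $1/2$.*

*When these conditions hold, nested hill-climbing achieves both 2 and 3.*

**Dependence on the Order** Even for brooms, the approximation factor must grow exponentially with the order unless NP = RP.

**Theorem 3** *For each fixed $j\ge1$, decoding with nonnegative weights on the ancestor chain of order $3j$ is NP-hard to approximate within $(9/8)^j$.*

## 5 Conclusions

For nonnegative subtree scores, and under a standard complexity assumption, the shape of the templates decides both whether decoding can be approximated and whether stable instances can be decoded exactly. In every tractable case, randomized hill-climbing suffices. This gives a precise form to the thesis of Zhang et al. (2014).

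The best approximation factor at order $k$ lies between $2^{\Omega(k)}$ and $(2k)^{O(k)}$, and small constants at low orders remain to be found. Disconnected features such as head bigrams, and global reranking features, lie outside our classification.

## Appendix

### A.1 From Label Cover to Parsing

A *Label Cover* instance is a bipartite multigraph $(V,U,E)$. Each $v\in V$ has a nonempty finite label set, and each $u\in U$ has label set $\mathbb Z_q$. An edge $e=(v,u)$ carries a map $\pi_e$. A labeling $f$ *satisfies* $e$ if $\pi_e(f(v))=f(u)$. The *value* of the instance is the largest fraction of edges that a labeling satisfies. For every $\delta>0$, distinguishing value 1 from value at most $\delta$ is NP-hard (Arora et al., 1998; Raz, 1998).

Since $\tau$ is not a broom, two blocks $B_1,B_2$ hang from the same block, and $B_1$ is not a single leaf. Let $\tau_1$ and $\tau_2$ consist of these blocks and their respective descendants. Let $\tau_0$ be the rest of $\tau$.

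We choose two vertices $o,o'$ of $\tau_1$. If some vertex of $B_1$ has a child, let $o$ be that child and $o'$ its parent. Otherwise, let $o,o'$ be the first two vertices of $B_1$. In both cases, given a tree, the word at $o$ in an active part determines the word at $o'$.

The sentence consists of the following disjoint contiguous segments:

- for each $i\in\mathbb Z_q$, a copy of $\tau_0$, called *frame* $i$;
- for each $(i,v)\in\mathbb Z_q\times V$, one copy of $\tau_1$ for each label $a$ of $v$, where these copies share the word at $o$ and nothing else;
- for each $(u,c)\in U\times\mathbb Z_q$, a copy of $\tau_2$, called an *item*.

Within a segment, we sort the words by a fixed order of the template vertices in which each block is contiguous and correctly ordered.

For every $i$, edge $e=(v,u)$ and label $a$ of $v$, we add 1 to the weight of the part formed by frame $i$, copy $a$ in segment $(i,v)$, and item $(u,\pi_e(a)+i)$. All other weights are zero, and we ignore those parts.

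**The Intended Tree** Suppose that $\sigma$ satisfies every edge. Assemble each frame $i$. Attach to it copy $\sigma(v)$ from each segment $(i,v)$ and every item $(u,\sigma(u)+i)$, with their internal arcs. Each item is used exactly once. Attach all words still lacking a head to 0, and call the result $y^*$. The word order ensures that all intended runs hold. The active parts are exactly those with $a=\sigma(v)$, and $S(y^*)=q|E|$.

**An Arbitrary Tree** In any tree $y$, the choice of $o,o'$ ensures that active parts use at most one copy from segment $(i,v)$. If there is one, call its label $a_i(v)$. An item occurs in active parts with at most one frame, its *owner*, because the head of its block $B_2$ identifies the frame. Put
$$L_i(u)=\{b: \text{frame } i \text{ owns } (u,b+i)\}.$$
Then $\sum_i|L_i(u)|\le q$. Each pair $(i,e)$ with $e=(v,u)$ contributes at most 1 to $S(y)$. It contributes only if $a_i(v)$ is defined and $\pi_e(a_i(v))\in L_i(u)$.

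**Proof of Theorem 2(a)** Suppose that the value is at most $\delta$, and let $J$ be a positive integer. At most $q|E|/J$ pairs $(i,e)$ have $|L_i(u)|>J$. For each $i$, every other contributing edge is satisfied by one of $J$ labelings, the $j$th of which uses $a_i$ on $V$ and the $j$th element of each list on $U$. Hence
$$S(y)\le q|E|\,(1/J+J\delta).\tag{4}$$
Taking $J>2\gamma$ and $\delta=J^{-2}$ gives a gap larger than $\gamma$. ∎

### A.2 Stable Hard Instances

Write $E(X)$ for the set of edges incident to $X$. Call a labeling $\sigma$ *$\eta$-rigid* if it satisfies every edge and the following holds for every labeling $f$. If $X\subseteq V$ and $Y\subseteq U$ are the sets where $f$ differs from $\sigma$, then $f$ satisfies at most $\eta(|E(X)|+|E(Y)|)$ edges of $E(X)$.

**Lemma 4** *For each fixed $\eta\in(0,1)$, a 3-CNF formula can be mapped in quasi-polynomial time to a Label Cover instance with two properties. If the formula is unsatisfiable, the value is at most $\eta$. If it has exactly one satisfying assignment, there is an $\eta$-rigid labeling.*

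**Proof of Theorem 2(b)** Put $J=\lceil2\gamma\rceil$ and $\eta=1/(4\gamma(J+1))$. Apply Lemma 4 and then the construction of A.1.

Suppose that $\sigma$ is $\eta$-rigid. Fix a tree $y$ and put $\Lambda=w(y^*\setminus y)$. Let $X_i$ be the set of $v$ for which $a_i(v)$ is defined and differs from $\sigma(v)$. Let $t_i(u)=|L_i(u)\setminus\{\sigma(u)\}|$. Then
$$\sum_i|E(X_i)|\le\Lambda,\qquad\sum_i\sum_{(v,u)\in E}t_i(u)\le\Lambda.\tag{5}$$
The first bound holds because a segment that uses a wrong copy loses all its intended parts. The second holds because an item with a wrong owner does too.

The weight $w(y\setminus y^*)$ comes from contributing pairs $(i,e)$ with $e\in E(X_i)$. By (5), at most $\Lambda/J$ pairs have $t_i(u)>J$. For each $i$, the remaining contributing edges are covered by $J+1$ labelings. These all use $a_i$ on $X_i$ and $\sigma$ on the rest of $V$. At each $u$ they use either $\sigma(u)$ or an element of $L_i(u)$. Rigidity and (5) give
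$$w(y\setminus y^*)\le\Lambda/J+2(J+1)\eta\Lambda\le\Lambda/\gamma.$$
So the instance is $\gamma$-stable, with $S^*=q|E|$. If instead the formula is unsatisfiable, (4) gives $S^*<q|E|$.

Valiant and Vazirani (1986) give a randomized polynomial-time reduction that preserves unsatisfiability and makes a satisfiable formula uniquely satisfiable with inverse polynomial probability. We apply it first, run the supposed decoder for its allotted time, and accept if the score is $q|E|$. With repetition, this decides satisfiability in quasi-polynomial time with one-sided error. ∎

### A.3 Proof of Lemma 4

We adapt the standard algebraic construction of probabilistically checkable proofs (Arora et al., 1998; Arora and Sudan, 2003), arranging that each satisfying assignment has exactly one encoding. We use the following consequence of Theorem 1.5 of Harsha et al. (2023).

**Low-Degree Test** *For every $\varepsilon\in(0,1)$, the following holds whenever $d/q$ is sufficiently small, in any dimension $m$. Let $f:\mathbb F_q^m\to\mathbb F_q$, and assign to each line a univariate polynomial of degree at most $d$. If $f$ agrees with the assigned polynomial at a random point of a random line with probability at least $\varepsilon$, then $f$ agrees with some polynomial of degree at most $d$ on at least an $\varepsilon/2$ fraction of $\mathbb F_q^m$.*

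**A Unique Polynomial** Pad the formula to $2^\ell$ variables, with $\ell$ sufficiently large, and force the new variables to be false. Add the clause $x\vee\neg x\vee\neg x$ for every variable $x$. Put $M=3\ell+3$ and $d=3M$. Work over $\mathbb F=\mathbb F_q$ for a prime $q\in[M^3,2M^3]$. All $o(1)$ terms refer to $M\to\infty$.

A point $z=(x_1,x_2,x_3,b_1,b_2,b_3)\in\{0,1\}^M$, with each $x_j\in\{0,1\}^\ell$, names the clause "variable $x_j$ equals $b_j$ for some $j$". Let $c(z)$ be the multilinear extension of the indicator of the formula's clauses. Following Shen (1992), define
$$\mathcal L_iR=(1-z_i)R|_{z_i=0}+z_iR|_{z_i=1}.$$

For a polynomial $P(\theta,z)$ in $M+1$ variables, write $P_i(z)=P(i,z)$ and $H(x)=P_{M+1}(x,0,\dots,0)$. Let $e_0,\dots,e_{M+1}$ be the Lagrange basis for the points $0,\dots,M+1$. Call $P$ *valid* if, for $1\le i\le M$,
$$P=\sum_{j=0}^{M+1} e_j(\theta)P_j(z),\qquad P_{M+1}(z)=H(x_1),\qquad P_{M+1}=\mathcal L_iP_{M+1},$$
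$$P_0(z)=c(z)\prod_{j=1}^3(H(x_j)-b_j),\qquad P_i=\mathcal L_iP_{i-1},\qquad P_M=0.$$

These identities say that $H$ is multilinear, that $H$ determines $P$, and that $P_0$ vanishes on the Boolean cube. The added clauses force $H$ to be Boolean on $\{0,1\}^\ell$. Thus valid polynomials correspond bijectively to satisfying assignments, and they have degree at most $d$.

The *test at* $r\in\mathbb F^{M+1}$ checks all the identities at $r$. It reads $Q=O(M)$ values of $P$. We count each occurrence as a separate query, so some sequence of answers always passes. An invalid polynomial of degree at most $d$ violates an identity of degree at most $4d$. By the Schwartz–Zippel lemma, it passes for at most a $4d/q=o(1)$ fraction of the points $r$.

**The Instance** Let $C_r(t)$ be the curve of degree below $Q$ that visits the query points at $t=1,\dots,Q$. Take $U=\mathbb F^{M+1}$ and $V=U^3$. For $v=(r,\xi,\xi')$, put
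$$\Gamma_v(t,s,s')=C_r(t)+s\xi+s'\xi'.$$
A label of $v$ is a polynomial $a(t,s,s')$ of total degree at most $dQ$ and degree at most $d$ in $(s,s')$, whose values $a(1,0,0),\dots,a(Q,0,0)$ pass the test at $r$. Each $(t,s,s')$ with $(s,s')\ne(0,0)$ gives an edge $e$ from $v$ to $\Gamma_v(t,s,s')$, with $\pi_e(a)=a(t,s,s')$.

The instance has size $2^{\mathrm{poly}(M)}$ and is regular on both sides. Two distinct polynomials of degree at most $dQ$ agree on at most a $2dQ/q=o(1)$ fraction of the edges at $v$.

If $P^*$ is the unique valid polynomial, put $\sigma(u)=P^*(u)$ and $\sigma(v)=P^*\circ\Gamma_v$. This labeling satisfies every edge. Fix any labeling $f$, and define $X,Y$ as in A.2. If the formula is unsatisfiable, put $X=V$ instead.

**A Global Bound** We claim that $f$ satisfies at most $\eta^2|E|/4$ edges of $E(X)$.

Put $\varepsilon=\eta^2/8$. List the polynomials of degree at most $d$ that agree with $f$ on at least an $\varepsilon/4$ fraction of $U$. Any two of them agree on an $o(1)$ fraction, so the list has length $O(1/\varepsilon)$ by inclusion–exclusion. Let $Z$ be the set of points where $f$ agrees with some listed polynomial.

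Resample $f$ independently and uniformly on $Z$ to obtain $f'$. By Hoeffding's inequality, a fixed polynomial agrees with $f'$ on at least $\varepsilon|U|/4$ points of $Z$ with probability $\exp(-\Omega(\varepsilon^2q^{M+1}))$. There are at most $q^{(d+1)^{M+1}}$ polynomials of degree at most $d$, so we can fix an $f'$ for which none does.

Outside $Z$, a listed polynomial never agrees with $f'$, and an unlisted one agrees on fewer than $\varepsilon|U|/4$ points. Thus $f'$ has agreement below $\varepsilon/2$ with every polynomial of degree at most $d$. It therefore passes the low-degree test with probability below $\varepsilon$ for every assignment to lines. By averaging, this also holds for randomized assignments.

We can sample a uniform edge by choosing $v$, $t$, a line in the $(s,s')$-plane that misses the origin, and a point on that line. Except with probability $o(1)$, the image of this line under $\Gamma_v(t,\cdot,\cdot)$ is a uniform line of $U$. The label $f(v)$ assigns it a polynomial of degree at most $d$. Hence the satisfied edges ending outside $Z$ form at most an $\varepsilon+o(1)$ fraction of $E$.

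On a satisfied edge ending in $Z$, the label $f(v)$ agrees with $P\circ\Gamma_v$ for some listed $P$. The cases in which these two polynomials differ account for an $o(1)$ fraction of the edges. If they coincide and $v\in X$, then $P$ is invalid and passes the test at $r$. This happens for an $o(1)$ fraction of $V$. The claim follows.

**Small Deviations** The claim settles the unsatisfiable case. It also proves the rigidity inequality when $\mu=|Y|/|U|$ is at least $\eta/4$. Suppose, then, that $\mu<\eta/4$.

Call $v\in X$ *heavy* if more than an $\eta$ fraction of its edges are satisfied. On a satisfied edge ending outside $Y$, the distinct polynomials $f(v)$ and $\sigma(v)$ agree. So at least an $\eta/2$ fraction of the edges at a heavy vertex end in $Y$.

For uniform $v$, the fraction of its edges ending in $Y$ has mean $\mu$. Two edges with linearly independent vectors $(s,s')$ have independent uniform endpoints. Only a $1/(q+1)$ fraction of pairs are linearly dependent, so the variance is at most $\mu/q$. By Chebyshev's inequality, the fraction of heavy vertices is at most $16\mu/(q\eta^2)\le\eta\mu$.

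Heavy vertices thus contribute at most $\eta|E(Y)|$ satisfied edges. The other vertices of $X$ contribute at most $\eta|E(X)|$. ∎

### A.4 Proof of Theorem 3

For every $\varepsilon>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which at most a $7/8+\varepsilon$ fraction of the clauses can be satisfied (Håstad, 2001). Choose $\varepsilon$ with $7/8+\varepsilon<8/9$, and let the formula have $K$ clauses.

A *gadget below* a word $h$ has a new word for each literal, each variable and each clause. A path $h\to l\to x\to c$ in the gadget is *good* if $l$ is a literal of variable $x$ that occurs in clause $c$. Place a gadget below 0, and recursively below every clause word, for $j$ levels. Give weight 1 to each concatenation of $j$ good paths starting at 0. The instance has polynomial size.

A satisfying assignment lets every clause word end a good path, which gives score $K^j$. Conversely, in any tree the heads of the variable words of a gadget define a partial assignment. A clause word ends a good path only if this assignment satisfies its clause. In the negative case, fewer than $8K/9$ clause words in each gadget do so, and the score is below $(8K/9)^j$. ∎
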